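# When Does Counting Parameters Give the Sample-Complexity of a Convolutional or Recurrent Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of samples needed to estimate a linear Convolutional Neural Network (CNN) or Recurrent Neural Network (RNN) is known to match its number of parameters up to logarithmic factors. We ask which of these factors are real and what they measure, and we answer up to constants. Consider a single-channel CNN with any depth, any strides and filters of size at least three. Its sample-complexity is the number of parameters multiplied by one plus the entropy of their distribution over the spatial resolutions of the network. For an RNN with $r$ hidden units, $d$ inputs and eigenvalues confined to an arbitrary set, the sample-complexity is $rd+r\log(1+\nu/r)$. Here $\nu$ counts the cells of a dyadic decomposition of the unit disc that the set meets. In particular, real eigenvalues make the dependence on the sequence length doubly logarithmic. Least squares attains both rates with no bound on the weights. Our main tools are a bilinear approximation of recurrent networks and a separation inequality for Riesz products.

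## 1 Introduction

Weight sharing lets a network process a large input with few parameters. Du et al. (2018) quantified the statistical benefit for shallow linear CNNs and for linear RNNs. They proved minimax bounds that do not depend on the size of the weights. In common regimes, their bounds agree with the parameter count up to logarithmic factors.

Those factors can hide the whole effect of a design choice. Changing the strides of a CNN leaves its parameter count unchanged. So does requiring the eigenvalues of an RNN to be real, stable or of small phase. Do such choices change the number of samples needed? To decide, one needs rates that are exact up to constants, uniformly over architectures.

**Our Contributions:** We find a quantity $\mathcal D$ such that the minimax prediction error from $n\gtrsim\mathcal D$ samples at noise level $\sigma$ is of order $\sigma\sqrt{\mathcal D/n}$.

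1. We first consider deep CNNs. Suppose that $k_j$ of the $k$ free parameters act at the $j$-th spatial resolution. Then
$$\mathcal D=\sum_j k_j\log\frac{ek}{k_j}.$$
For $H$ layers of filter size $m\ge3$, this is of order $mH$ if all strides equal one. It is of order $mH\log(eH)$ if all strides are at least two, however much the patches overlap.

2. We then consider RNNs on sequences of length $L$ whose transition matrix has its eigenvalues in a given set $\Lambda\subseteq\mathbb C$. No regularity of $\Lambda$ is required. We show that
$$\mathcal D=rd+r\log\Big(1+\frac{\nu_L(\Lambda)}r\Big),$$
where $\nu_L(\Lambda)$ is the cell count defined in Section 2.1.2. For real eigenvalues, $\nu_L(\Lambda)\asymp\log(2L)$. A scalar-input RNN with real eigenvalues therefore obeys parameter counting exactly when $r\gtrsim\log L$.

To our knowledge, neither formula was known.

### 1.1 Comparison with existing work

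We state earlier bounds as bounds on $\mathcal D$.

* Du et al. (2018) treat a two-layer CNN with input size $d$, filter size $m$ and stride $s$. They prove the upper bound $\min\{d,m+dm/s^2\}\log d$ and the lower bound $m+d/s$. Our first formula shows that $m+d/s$ is correct for every stride. For the RNN their bounds are $(d+L)\min\{r,d\}\log(Ld)$ and $d\min\{r,L\}$. They do not consider depth or spectral constraints.

* Zhang and Kileel (2023) bound covering numbers of polynomial images. Their result yields $k\log d$ for deep CNNs and $rd\log(Ld)$ for RNNs. Their later work (2025) gives a sketching dimension of order $k\log(kH)$ for the CNN class. None of these upper bounds is tight in general.

* A CNN with non-overlapping patches is a rank-one tensor. A factor logarithmic in the order of the tensor is familiar there (Tomioka and Suzuki, 2014; Richard and Montanari, 2014). In that case inner products factor over the layers. With overlap they do not, and this is the main difficulty in our lower bound.

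* Ostrovskii (2024) studies a scalar sequence that obeys an unrestricted recurrence of order $r$ and is observed directly in noise. He gives a tractable estimator with rate $r\log(eL)\log^2(er)\log(eL/r)$ and records the lower bound $r\log(eL/r)$. Our formula agrees with that lower bound at the endpoint $\Lambda=\mathbb C$. Our subject is how the rate falls as $\Lambda$ shrinks.

### 1.2 Other related work

Kohn et al. (2021, 2023) describe linear CNNs as products of polynomials. They group layers by resolution as we do, and they show that the dimension of the function class does not depend on the strides. Orvieto et al. (2023) and Ran-Milo et al. (2024) compare real and complex eigenvalues in terms of conditioning and expressive power. Cao (2026) and Song (2026) study how well a few decaying modes approximate a long memory.

Our proofs borrow several ideas. The use of tensor powers in Lemma 4 is standard (see Alon, 2009), and similar dimension counts underlie the work of Zhang and Kileel (2025). Derevianko, Plonka and Petz (2021) exploit the fact that the discrete Fourier transform of an exponential sum is rational. The filters in Section 5.1 satisfy the quadrature mirror condition of wavelet theory (Daubechies, 1992). Lemma 10 is a quantitative relative of the singularity criteria for Riesz products due to Brown and Moran (1974) and Peyrière (1975). Lemma 11 uses sparse families of dyadic arcs in the sense of Lerner and Nazarov (2019).

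## 2 Preliminaries

### 2.1 Problem setup

We observe $n$ pairs $(X^i,Y^i)$ with $Y^i=F(X^i)+\xi_i$. Activations are linear, as in Du et al. (2018). Hence $F(X)=\langle X,\theta\rangle$ for a vector $\theta$ in a set $\Theta$ determined by the architecture. This set is closed under multiplication by real scalars.

#### 2.1.1 Deep convolutional neural networks

The network $F^{\mathsf C}$ has $H$ layers. Layer $h$ has an unknown filter $w_h\in\mathbb R^{m_h}$, with $m_h\ge2$, and a stride $s_h\ge1$. It maps $x$ to the vector with entries $\sum_{a=0}^{m_h-1}w_h[a]\,x[\ell s_h+a]$, $\ell=0,1,\dots$. The input size $d$ is such that the last layer returns one number. Identifying vectors with polynomials, we have
$$\theta(z)=\prod_{h=1}^H w_h\big(z^{s_1\cdots s_{h-1}}\big).$$
The weighted-pooling model of Du et al. is the case $H=2$.

Let $1=S_1<\dots<S_T$ be the distinct values of $s_1\cdots s_{h-1}$. Each divides the next. The layers with $s_1\cdots s_{h-1}=S_j$ work at the same resolution and form *stage* $j$. Let $k_j$ be the sum of $m_h-1$ over this stage, and let $k=\sum_jk_j$. Multiplying the filters within each stage gives
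$$\theta(z)=\prod_{j=1}^TW_j(z^{S_j}),\qquad \deg W_j\le k_j. \tag{1}$$
We define
$$\mathcal D^{\mathsf C}=\sum_{j=1}^Tk_j\log\frac{ek}{k_j}.$$

#### 2.1.2 Recurrent neural networks with constrained eigenvalues

The network $F^{\mathsf R}$ reads $x_1,\dots,x_L\in\mathbb R^d$. It starts from $h_0=0$, computes $h_t=Ah_{t-1}+Bx_t$ and returns $\mathbf 1^\top h_L$. Listing the inputs from last to first, we have
$$\theta=(\mathbf 1^\top A^tB)_{t=0}^{L-1}\in\mathbb R^{Ld}.$$
The matrices $A\in\mathbb R^{r\times r}$ and $B\in\mathbb R^{r\times d}$ are unknown. The only constraint is that all eigenvalues of $A$ lie in a given nonempty set $\Lambda\subseteq\mathbb C$.

Since $A$ is real, we lose nothing by assuming that $\Lambda$ is closed under conjugation, contains a real point if $r$ is odd, and is real if $r=1$. We also assume $r\le L$. For larger $r$, the companion matrix in Section 5.2 shows that $\Theta=\mathbb R^{Ld}$.

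Let $\mathbb T$ be the unit circle and $J=\lfloor\log_2L\rfloor$. A *dyadic arc of level* $j\in\{0,\dots,J\}$ is a set $I=\{e^{2\pi i\alpha}:\ell2^{-j}\le\alpha<(\ell+1)2^{-j}\}$ with $\ell$ an integer. Its normalized length is $|I|=2^{-j}$. Its *cell* is
$$Q_I=\begin{cases}\{\rho\zeta:\ \zeta\in I,\ |I|/2<1-\rho\le|I|\},& j<J,\\ \{\rho\zeta:\ \zeta\in I,\ 0\le1-\rho\le|I|\},& j=J.\end{cases}$$
The cells partition the closed unit disc. They form its Whitney decomposition, stopped at scale $1/L$.

Put $\lambda^*=\lambda$ if $|\lambda|\le1$ and $\lambda^*=1/\bar\lambda$ otherwise. Let $\nu=\nu_L(\Lambda)$ be the number of cells that meet $\{\lambda^*:\lambda\in\Lambda\}$, so that $1\le\nu<2L$. We define
$$\mathcal D^{\mathsf R}=rd+r\log(1+\nu/r).$$

### 2.2 Least-squares estimation

The set $\Theta$ need not be closed. We therefore call $\hat\theta\in\Theta$ a least-squares estimate if
$$\sum_i\big(Y^i-\langle X^i,\hat\theta\rangle\big)^2\le\inf_{\theta'\in\Theta}\sum_i\big(Y^i-\langle X^i,\theta'\rangle\big)^2+\sigma^2. \tag{2}$$
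Every exact minimizer qualifies.

### 2.3 Assumptions and minimax analysis

**(A1)** The $\xi_i$ are independent of each other and of the inputs, and $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

**(A2)** The $X^i$ are i.i.d. and centered. Their covariance satisfies $c_0I\preceq\Sigma\preceq C_0I$, and $\|\langle X^i,u\rangle\|_{\psi_2}\le C_0\|u\|$ for all $u$.

The prediction error is $\operatorname{err}(\hat\theta,\theta)=\|\Sigma^{1/2}(\hat\theta-\theta)\|$. The minimax error at confidence $1-\delta$ is
$$\mathfrak M_\delta(n;F)=\inf\Big\{\epsilon:\ \text{some estimator has }\sup_{\theta\in\Theta}\mathbb P_\theta\big(\operatorname{err}(\hat\theta,\theta)>\epsilon\big)\le\delta\Big\}.$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $c_0$ and $C_0$. In the deterministic lemmas these constants are absolute. Integrals and $L^p$ norms on the circle use normalized Lebesgue measure unless stated otherwise.

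## 3 Main results

Throughout this section, $(F,\mathcal D)$ is either $(F^{\mathsf C},\mathcal D^{\mathsf C})$ or $(F^{\mathsf R},\mathcal D^{\mathsf R})$, and $0<\delta\le1/8$.

### 3.1 Upper bounds

**Theorem 1.** *Assume (A1) and (A2). There is $C=C(c_0,C_0)$ such that the following holds whenever $n\ge C(\mathcal D+\log(1/\delta))$. For every $\theta\in\Theta$, with probability at least $1-\delta$, every least-squares estimate satisfies*
$$\operatorname{err}(\hat\theta,\theta)\le C\sigma\sqrt{\frac{\mathcal D+\log(1/\delta)}n}.$$

**Remarks:**

1. The weights may be arbitrarily large. The matrix $A$ may have repeated or nearly repeated eigenvalues, and it need not be stable or diagonalizable.
2. Apart from the sum over stages in $\mathcal D^{\mathsf C}$ and the count $\nu$ in $\mathcal D^{\mathsf R}$, there is no dependence on the length of the input.

### 3.2 Lower bounds

**Theorem 2.** *Assume (A1) and (A2), with $\xi_i\sim\mathcal N(0,\sigma^2)$. For $F^{\mathsf C}$, assume also that each stage contains at most one filter of size two. Then for every $n\ge1$,*
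$$\mathfrak M_\delta(n;F)\gtrsim\sigma\sqrt{\frac{\mathcal D+\log(1/\delta)}n}.$$

**Remarks:**

1. The bound holds for each such architecture and each set $\Lambda$ separately. Together, the theorems show that order $\sigma^2(\mathcal D+\log(1/\delta))/\epsilon^2$ samples are necessary and sufficient for error $\epsilon\le\sigma$.
2. Taking $\delta=1/8$ gives the lower bound $\sigma\sqrt{\mathcal D/n}$ for the minimax expected error as well.

## 4 Proofs of upper bounds

We first reduce the problem to covering numbers. We then bound the covering numbers of the image of any multilinear map, which settles the CNN. An RNN has degree $L$ in its weights. The main step is to show that it is nevertheless close to bilinear once the cells of its eigenvalues are known.

### 4.1 Reduction to covering numbers

Let $N(\epsilon;U)$ be the least number of Euclidean balls of radius $\epsilon$ that cover a set $U$. Put
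$$U_\Theta=\{\phi/\|\phi\|:\ \phi\in\Theta-\Theta,\ \phi\ne0\},\qquad \gamma=1+\int_0^1\sqrt{\log N(\epsilon;U_\Theta)}\,d\epsilon .$$

**Lemma 3.** *Under (A1) and (A2), the conclusion of Theorem 1 holds with $\gamma^2$ in place of $\mathcal D$.*

The proof is standard and is given in the appendix.

### 4.2 Covering the image of a multilinear map

**Lemma 4.** *Let $\Phi$ be a multilinear map from $\mathbb R^{p_1}\times\dots\times\mathbb R^{p_T}$ to a Euclidean space, and let $U$ be the set of unit vectors in its image. Put $p=\sum_jp_j$ and $\mathcal E=\sum_jp_j\log(ep/p_j)$. Then $\log N(\epsilon;U)\lesssim\mathcal E\log(2/\epsilon)$ for $0<\epsilon\le1$.*

*Proof.* Choose a maximal family $x_1,\dots,x_M\in U$ with $\|x_a\pm x_b\|>\epsilon$ for $a\ne b$. Then $N(\epsilon;U)\le2M$, and $|\langle x_a,x_b\rangle|\le1-\epsilon^2/2$ for $a\neq b$. We may assume $M\ge2$.

Let $t=\lceil2\epsilon^{-2}\log M\rceil\le4\epsilon^{-2}\log M$. The Gram matrix of the tensors $x_a^{\otimes t}$ has unit diagonal, and its other entries are at most $1/M$ in absolute value. These tensors are therefore linearly independent.

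The map $\Phi^{\otimes t}$ is a polynomial that is homogeneous of degree $t$ in each block of variables. The dimension spanned by its values is at most the number of such monomials. Hence
$$M\le\prod_j\binom{t+p_j}{p_j}\le\prod_j\big(e(1+t/p_j)\big)^{p_j}.$$
Since $1+t/p_j\le(p/p_j)(1+t/p)$, we get $\log M\le\mathcal E+p\log(1+t/p)$.

Now use $\log(1+ay)\le\log a+y$, valid for $a\ge1$ and $y\ge0$, with $a=8/\epsilon^2$ and $y=\log M/(2p)$. This gives $\log M\le2\mathcal E+2p\log(8/\epsilon^2)$. Finally, $p\le\mathcal E$. ∎

### 4.3 Covering number upper bounds

#### 4.3.1 Covering number for $F^{\mathsf C}$

**Lemma 5.** *For $F^{\mathsf C}$ and $0<\epsilon\le1$, we have $\log N(\epsilon;U_\Theta)\lesssim\mathcal D^{\mathsf C}\log(2/\epsilon)$.*

*Proof.* By (1), each element of $\Theta-\Theta$ has the form $\prod_jW_j(z^{S_j})-\prod_jW_j'(z^{S_j})$. This expression is linear in each pair $(W_j,W'_j)$. The pair has $2(k_j+1)\le4k_j$ coefficients. Add unused variables so that $p_j=4k_j$, and apply Lemma 4 with $\mathcal E=4\mathcal D^{\mathsf C}$. ∎

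#### 4.3.2 Covering number for $F^{\mathsf R}$

**Lemma 6.** *For $F^{\mathsf R}$ and $0<\epsilon\le1$,*
$$\log N(\epsilon;U_\Theta)\lesssim r\log(1+\nu/r)+(rd+r/\epsilon)\log(2/\epsilon).$$

*Proof.* Let $\phi\in U_\Theta$. Placing two networks side by side, we can write $\phi_t=c^\top A^tB$. Here $A$ has size $2r$ and eigenvalues $\lambda_1,\dots,\lambda_{2r}\in\Lambda$.

Let $\Omega$ be the set of $L$-th roots of unity. The transform $\hat\phi(z)=L^{-1/2}\sum_{t<L}z^{-t}\phi_t$, $z\in\Omega$, is an isometry, so it suffices to cover the vectors $\hat\phi$. If $z\in\Omega$ is not an eigenvalue, then $\sum_{t<L}(A/z)^t=z(zI-A)^{-1}(I-A^L)$. For such $z$, Cramer's rule gives
$$\hat\phi(z)=\frac{P(z)}{\prod_a(z-\lambda_a)}, \tag{3}$$
where $P$ is a polynomial of degree at most $2r$ with coefficients in $\mathbb R^d$.

*Fixing the cells.* The *type* of $\lambda$ consists of the cell containing $\lambda^*$ and of whether $|\lambda|>1$. There are at most $2\nu$ types in $\Lambda$. The number of multisets of $2r$ types is therefore at most
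$$\binom{2\nu+2r}{2r}\le\big(e(1+\nu/r)\big)^{2r}. \tag{4}$$
Fix one multiset, and consider only those $\phi$ whose eigenvalues have these types. For each $a$, fix a point $\mu_a$ of the same type as $\lambda_a$, independently of $\phi$. Let $I_a$ be the corresponding arc and $\zeta_a$ its midpoint.

Let $E$ be the union of the arcs $\{z\in\mathbb T:|z-\zeta_a|\le10|I_a|\}$ over those $a$ for which $I_a$ has level $J$. Since $2^{-J}\le2/L$, we have $\#(\Omega\cap E)\lesssim r$.

*Moving the eigenvalues.* Every $\lambda\in Q_{I_a}$ satisfies $|\lambda-\zeta_a|\le5|I_a|$. For such $\lambda$ and for $z\in\mathbb T\setminus E$, we claim that
$$|z-\lambda|\ge(|I_a|+|z-\zeta_a|)/22. \tag{5}$$
If $|z-\zeta_a|>10|I_a|$, then $|z-\lambda|\ge|z-\zeta_a|/2$. Otherwise $I_a$ has level below $J$, and $|z-\lambda|\ge1-|\lambda|\ge|I_a|/2$. Both cases give (5). In particular, (3) holds on $\Omega\setminus E$.

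Let $R(z)=\prod_a(z-\mu_a)/(z-\lambda_a)$. For $z\in\mathbb T$ and $|\lambda|,|\mu|>1$, we have $|z-\lambda|=|\lambda||z-\lambda^*|$ and $|\lambda-\mu|=|\lambda||\mu||\lambda^*-\mu^*|$. Thus, on $\mathbb T\setminus E$,
$$\Big|\frac{R'(z)}{R(z)}\Big|\le\sum_a\frac{|\lambda_a^*-\mu_a^*|}{|z-\lambda_a^*||z-\mu_a^*|}\le g(z):=C\sum_a\frac{|I_a|}{(|I_a|+|z-\zeta_a|)^2}.$$
The function $g$ depends only on the types. Each of its terms has bounded integral with respect to arc length, so $\int_{\mathbb T}g\,|dz|\lesssim r$.

Cut $\mathbb T\setminus E$ into $O(r/\epsilon)$ arcs $G_b$ with $\int_{G_b}g\,|dz|\le\epsilon/8$. These arcs also depend only on the types. On $G_b$ we can write $R(z)=c_be^{\tau(z)}$, where $c_b\in\mathbb C$ is a constant and $|\tau(z)|\le\epsilon/8$.

*The bilinear approximation.* For $z\in\Omega$, define
$$\psi(z)=\begin{cases}\hat\phi(z),&z\in E,\\ c_b\,P(z)/\prod_a(z-\mu_a),&z\in G_b.\end{cases}$$
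Outside $E$ we have $\psi=e^{-\tau}\hat\phi$. The error is relative at each frequency, so cancellation between modes does no harm. We obtain $\|\psi-\hat\phi\|\le\epsilon/4$, and hence $\psi/\|\psi\|$ is within $\epsilon/2$ of $\hat\phi$.

The vector $\psi$ is a value of a real-bilinear map that depends only on the types. The first argument is $(P,\hat\phi|_{\Omega\cap E})$, which has $O(rd)$ real coordinates. The second is $((c_b)_b,1)$, which has $O(r/\epsilon)$. By Lemma 4, the unit vectors in the image have an $\epsilon/2$-cover of log-cardinality $O((rd+r/\epsilon)\log(2/\epsilon))$. Taking the union over the multisets counted in (4) proves the lemma. ∎

### 4.4 Putting everything together

The function $\sqrt{\epsilon^{-1}\log(2/\epsilon)}$ is integrable on $(0,1)$. Lemmas 5 and 6 therefore give $\gamma^2\lesssim\mathcal D$ for both networks. Theorem 1 follows from Lemma 3.

## 5 Proofs of lower bounds

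We use the following standard reduction, proved in the appendix.

**Lemma 7.** *Under the assumptions of Theorem 2, $\mathfrak M_\delta(n;F)\gtrsim\sigma\sqrt{\log(1/\delta)/n}$. If $\Theta$ contains $M$ unit vectors at mutual distance at least $\eta\in(0,1]$, then also $\mathfrak M_\delta(n;F)\gtrsim\eta\sigma\sqrt{(\log M)/n}$.*

It remains to construct such packings with $\eta\gtrsim1$ and $\log M\gtrsim\mathcal D$.

### 5.1 Proof of the minimax lower bound for $F^{\mathsf C}$

The plan is to find filters for which the squared distances between stages add up, despite the overlap. With $T$ comparable stages, changes of size $T^{-1/2}$ in every stage then move the network by a constant. This fine resolution produces the logarithm.

Let $\kappa_j=\lceil k_j/2\rceil$. We first check that stage $j$ can realize every real polynomial $W_j$ of degree at most $\kappa_j$. A real polynomial splits into real factors of degree at most two, and pairs of linear factors can be merged. The stage therefore realizes every polynomial of degree at most $\sum_h2\lfloor(m_h-1)/2\rfloor$, and one degree more if some $m_h$ is even. At most one $m_h$ equals two, so this degree is at least $2k_j/3$.

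Next we discard stages whose frequency ranges are too close together. Write $\omega_j=\kappa_jS_j$.

**Lemma 8.** *There is a set $\mathcal K$ of stages such that $\omega_l\ge9\omega_j$ for all $j<l$ in $\mathcal K$ and, with $\kappa=\sum_{j\in\mathcal K}\kappa_j$,*
$$\sum_{j\in\mathcal K}\kappa_j\log(e\kappa/\kappa_j)\gtrsim\mathcal D^{\mathsf C}.$$

We set $W_j=1$ outside $\mathcal K$ and relabel the remaining stages as $1,\dots,T$. Put $S_{T+1}=2S_T$. Each ratio $b_j=S_{j+1}/S_j$ is an integer, and $b_j\ge2$.

**Lemma 9.** *For each $j$ there is a subspace*
$$V_j\subseteq\operatorname{span}\{\cos\ell\alpha:\ \kappa_j/2\le\ell\le\kappa_j,\ b_j\nmid\ell\}$$
*of dimension $p_j\ge\kappa_j/10$ with two properties.*

1. *$\|f\|_2\lesssim\|f\|_1$ for all $f\in V_j$.*
2. *The set $K_j=\{f\in V_j:\|f\|_\infty\le1/2\}$ has volume at least $(32\kappa_j)^{-p_j/2}$ in $(V_j,\|\cdot\|_2)$.*

Both lemmas are proved in the appendix.

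Equip $K=K_1\times\dots\times K_T$ with the norm $\|u\|^2=\sum_j\|u_j\|_2^2$. By the Fejér–Riesz theorem, a nonnegative cosine polynomial equals $|W(e^{i\alpha})|^2$ for a real polynomial $W$ of the same degree. Applying this to each $1+u_j$, we obtain for every $u\in K$ a network $\theta_u\in\Theta$ with
$$|\theta_u(e^{i\alpha})|^2=G^u(\alpha):=\prod_{j=1}^T\big(1+u_j(S_j\alpha)\big).$$
The next lemma is the central step. Its constant does not depend on the depth, the filter sizes or the strides.

**Lemma 10.** *For all $u,v\in K$, we have $\|\theta_u\|=1$ and $\|\theta_u-\theta_v\|\gtrsim\min\{1,\|u-v\|\}$.*

*Proof.* Let $g_j(\alpha)=1+u_j(S_j\alpha)$, so that $1/2\le g_j\le3/2$. Let $G^u_j=\prod_{l\ge j}g_l$, with $G_{T+1}^u=1$, and define $G_j^v$ in the same way.

*A martingale.* Let $\mathcal F_j$ be the $\sigma$-field generated by $e^{iS_j\alpha}$. These fields decrease with $j$. Under Lebesgue measure, conditioning on $\mathcal F_{j+1}$ keeps exactly the frequencies divisible by $S_{j+1}$. No frequency of $u_j$ is divisible by $b_j$, so the conditional mean of $g_j$ is $1$. By induction, the conditional mean of $G^u$ given $\mathcal F_j$ is $G_j^u$. In particular $\|\theta_u\|^2=\int G^u=1$.

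Let $\mathbb P$ be the probability measure with density $G^u$, and let $\mathbb E$ denote its expectation. The likelihood ratios $R_j=G^v_j/G^u_j$ form a $\mathbb P$-martingale in the order $j=T+1,\dots,1$, starting from $1$. By the Cauchy–Schwarz inequality,
$$\tau:=\mathbb E|R_1-1|=\|G^v-G^u\|_1\le2\|\theta_u-\theta_v\|. \tag{6}$$
Put $f_j=v_j-u_j$ and $\beta_j(\alpha)=|f_j(S_j\alpha)|$. The increments satisfy
$$|R_j-R_{j+1}|=R_{j+1}\beta_j/g_j. \tag{7}$$

*Moments of $\beta_j$.* Expand the product $G^u_{j+1}$. Apart from the term $1$, each term has a largest index $l>j$. Its frequencies have absolute value at least
$$\omega_l/2-\sum_{i<l}\omega_i\ge3\omega_l/8>3\omega_j.$$
Hence every trigonometric polynomial $h$ of degree at most $3\kappa_j$ satisfies
$$\int h(S_j\alpha)\,G^u_{j+1}(\alpha)=\int h. \tag{8}$$
The restriction of $\mathbb P$ to $\mathcal F_j$ has density $g_jG^u_{j+1}$. Taking $h=f_j^2$ in (8) gives $\mathbb E\beta_j^2\le\frac32\|f_j\|_2^2$.

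Let $\chi$ be the de la Vallée Poussin mean of $\operatorname{sign}f_j$. It has degree at most $2\kappa_j$, it satisfies $|\chi|\le3$, and its Fourier coefficients agree with those of $\operatorname{sign}f_j$ up to order $\kappa_j$. Taking $h=f_j\chi$ in (8) and using Lemma 9 gives
$$\mathbb E\beta_j\ge\frac12\int\beta_jG^u_{j+1}\ge\frac16\int f_j\chi=\frac16\|f_j\|_1\gtrsim\|f_j\|_2.$$

Let $\beta=(\sum_j\beta_j^2)^{1/2}$ and $\Delta=\|u-v\|$, which we may assume is positive. Then $\mathbb E\beta^2\le\frac32\Delta^2$. Jensen's inequality gives $\mathbb E\beta\ge(\sum_j(\mathbb E\beta_j)^2)^{1/2}\gtrsim\Delta$. By the Paley–Zygmund inequality, there is an absolute $c_1>0$ with
$$\mathbb P(\beta>c_1\Delta)\ge c_1. \tag{9}$$

*Conclusion.* We apply two weak-type inequalities to the martingale $R_j-1$. Doob's maximal inequality and the square function inequality of Burkholder (1973) state that, for $y>0$,
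$$\mathbb P\Big(\max_j|R_j-1|>y\Big)\le\frac\tau y,\qquad \mathbb P\Big(\sum_j(R_j-R_{j+1})^2>y^2\Big)\le\frac{3\tau}y.$$
If $\max_j|R_j-1|\le1/2$, then (7) gives $|R_j-R_{j+1}|\ge\beta_j/3$ for all $j$. Combining this with (9), we find
$$c_1\le2\tau+\frac{9\tau}{c_1\Delta}.$$
Thus $\tau\gtrsim\min\{1,\Delta\}$, and (6) completes the proof. ∎

Let $p=\sum_jp_j\ge\kappa/10$ and $\eta_0=(640\pi e^2)^{-1/2}$. Take a maximal $\eta_0$-separated subset of $K$, and let $M$ be its size. The balls of radius $\eta_0$ around its points cover $K$, and each has volume at most $(2\pi e\eta_0^2/p)^{p/2}$. Lemmas 9 and 8 give
$$\log M\ge\frac12\sum_jp_j\log\frac{p}{64\pi e\eta_0^2\kappa_j}\ge\frac1{20}\sum_j\kappa_j\log\frac{e\kappa}{\kappa_j}\gtrsim\mathcal D^{\mathsf C}.$$
By Lemma 10, the corresponding networks are unit vectors separated by an absolute constant. Lemma 7 now proves Theorem 2 for $F^{\mathsf C}$.

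### 5.2 Proof of the minimax lower bound for $F^{\mathsf R}$

The readout $\mathbf 1$ can be replaced by any nonzero $c\in\mathbb R^r$. Indeed, choose a multiple $W$ of an orthogonal matrix with $\mathbf 1^\top W=c^\top$. Then $c^\top A^tB=\mathbf 1^\top(WAW^{-1})^tWB$.

Let $A$ be the companion matrix of a real polynomial of degree $r$ with roots in $\Lambda$, so that $e_1^\top A^t=e_{t+1}^\top$ for $t<r$. The linear map $B\mapsto(e_1^\top A^tB)_{t<L}$ is injective. Hence $\Theta$ contains a subspace of dimension $rd$. The unit sphere of this subspace has a $1/2$-packing of log-cardinality $\gtrsim rd$.

This proves the theorem when $\nu\le C_1r$, for any fixed constant $C_1$. For larger $\nu$, we need a packing of log-cardinality $\gtrsim r\log(\nu/r)$. Modes from different cells can be strongly correlated. The next lemma shows that a quarter of the cells can still be given separate sets of frequencies.

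**Lemma 11.** *There are an absolute constant $c_2\in(0,1]$, an integer $M\ge\nu/4$, points $\lambda_1,\dots,\lambda_M\in\Lambda$, vectors $y_a\in\mathbb R^L$ and linear functionals $\ell_a$ on $\mathbb R^L$ with two properties.*

1. *Each $y_a$ is a real linear combination of $(\operatorname{Re}\lambda_a^t)_{t<L}$ and $(\operatorname{Im}\lambda_a^t)_{t<L}$, and $\|y_a\|\le1$.*
2. *We have $\ell_a(y_a)\ge c_2$ for all $a$, and $\sum_a\ell_a(x)^2\le\|x\|^2$ for all $x$.*

*Proof.* At least $\nu/2$ cells are met by the points of $\Lambda$ in the closed disc, or at least $\nu/2$ are met by the reflections of the other points. For $|\lambda|>1$, reversing time maps $((\lambda^*)^t)_{t<L}$ to a multiple of $(\bar\lambda^t)_{t<L}$. Time reversal is an isometry, so it suffices to treat the first case.

Order the arcs of these cells by inclusion. This gives a forest in which the children of $I$ are the maximal arcs of the family strictly inside $I$. A finite forest has more leaves than vertices with two or more children. Hence at least $\nu/4$ arcs have at most one child.

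For each such arc $I$, let $E_I$ be $I$ with its child, if any, removed. The sets $E_I$ are pairwise disjoint, and $|E_I|\ge|I|/2$. At level $J$ we have $E_I=I$.

The map $x\mapsto\tilde x(z)=\sum_{t<L}x_tz^{-t}$ is an isometry from $\mathbb C^L$ into $L^2(\mathbb T)$. Pick $\lambda=\rho\zeta\in\Lambda\cap Q_I$ with $\zeta\in I$, and let $v=(\lambda^t)_{t<L}$. We claim that
$$\int_{E_I}|\tilde v|^2\gtrsim\|v\|^2. \tag{10}$$

Suppose first that $I$ has level below $J$. Then $1-\rho>|I|/2\ge1/L$, so $\rho^L\le1/e$ and $\|v\|^2\le2/|I|$. For $z\in I$ we have $|z-\lambda|\le(1+2\pi)|I|$. Therefore
$$|\tilde v(z)|=\frac{|1-(\lambda/z)^L|}{|z-\lambda|}\gtrsim\frac1{|I|},$$
and (10) follows.

Suppose next that $I$ has level $J$. Then $I$ contains an arc of angle $1/L$ with endpoint $\zeta$. On this arc, $\operatorname{Re}\tilde v\ge\cos(1)\sum_{t<L}\rho^t\gtrsim L$, because $\rho\ge1-2^{-J}$ and $L/2<2^J\le L$. Since $\|v\|^2\le L$, we again obtain (10).

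By (10), one of the vectors $y=\operatorname{Re}v/\|v\|$ and $y=\operatorname{Im}v/\|v\|$ satisfies $\|1_{E_I}\tilde y\|_2\ge c_2$. Let $e_I$ be the unit vector in the direction of $1_{E_I}\tilde y$, and put $\ell_I(x)=\operatorname{Re}\langle\tilde x,e_I\rangle$. The $e_I$ have disjoint supports, so Bessel's inequality completes the proof. ∎

Let $q=\max\{1,\lfloor r/2\rfloor\}$. Any real combination of $q$ of the vectors $y_a$, placed in the first input coordinate, belongs to $\Theta$. For $r\ge2$, use a block-diagonal matrix with blocks
$$\begin{pmatrix}\operatorname{Re}\lambda_a&-\operatorname{Im}\lambda_a\\ \operatorname{Im}\lambda_a&\operatorname{Re}\lambda_a\end{pmatrix},$$
together with one real eigenvalue if $r$ is odd. For $r=1$, the point $\lambda_a$ is real and we take $A=\lambda_a$.

Assume $\nu>C_1r$ with $C_1$ large. For a $q$-element set $S\subseteq\{1,\dots,M\}$, let $x=\sum_{a\in S}\varepsilon_ay_a$ with independent uniform signs. Then $\mathbb E\sum_{a\in S}\varepsilon_a\ell_a(x)\ge c_2q$ and $\mathbb E\|x\|^2\le q$. Some choice of signs therefore satisfies
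$$\sum_{a\in S}|\ell_a(x)|\ge\frac{c_2}2\big(q+\|x\|^2\big)\ge c_2\sqrt q\,\|x\|.$$
This $x$ is nonzero. Let $x_S=x/\|x\|$.

We show that few of the $x_S$ lie near any one unit vector $y$. Put $\mathcal H=\{a:|\ell_a(y)|>c_2/(4\sqrt q)\}$, so that $|\mathcal H|\le16q/c_2^2$. Suppose $\|x_S-y\|\le c_2/2$. Then $\sum_{a\in S}|\ell_a(y)|\ge c_2\sqrt q/2$, and the indices outside $\mathcal H$ contribute at most $c_2\sqrt q/4$. By the Cauchy–Schwarz inequality,
$$|S\cap\mathcal H|\ge t:=\lceil c_2^2q/16\rceil.$$
The fraction of sets $S$ with this property is at most
$$\binom{|\mathcal H|}t\Big(\frac qM\Big)^t\le\Big(\frac{256e\,q}{c_2^4M}\Big)^t.$$
A maximal $c_2/2$-separated subfamily of the $x_S$ thus has log-cardinality at least
$$t\log\frac{c_2^4M}{256e\,q}\gtrsim r\log(1+\nu/r).$$
Applying Lemma 7 to the two packings proves Theorem 2 for $F^{\mathsf R}$.

## 6 Examples

We evaluate the two formulas for several architectures, starting with CNNs.

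| Architecture | Order of $\mathcal D^{\mathsf C}$ |
|---|---|
| One filter of size $m$ and stride $s$, with weighted pooling | $m+d/s$ |
| $H$ layers of size $m\ge3$, all strides one | $mH$ |
| $H$ layers of size $m\ge2$, all strides at least two | $mH\log(eH)$ |
| Filters of size three and stride two, on $d\ge7$ inputs | $\log d\cdot\log\log d$ |
| Any depth, with $k_{j+1}\ge2k_j$ for all $j$ | $k$ |

The classes in the second and third rows have the same dimension. The last row shows that subsampling costs only a constant factor when the parameters are concentrated at a few resolutions.

For RNNs, counting cells level by level gives the following values.

| Allowed eigenvalues | Cells met at level $j$ | Order of $\nu_L(\Lambda)$ |
|---|---|---|
| $\mathbb R$ or $[0,1]$ | $1$ or $2$ | $\log(2L)$ |
| $\lvert\arg\lambda\rvert\le\varphi$, with $0\le\varphi\le\pi$ | $\asymp1+\varphi2^j$ | $\varphi L+\log(2L)$ |
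| $\lvert\lambda\rvert\le1-1/\tau$, with $\tau\ge1$ | $2^j$ if $2^j\le\tau$, otherwise $0$ | $\min\{\tau,L\}$ |
| $\lvert\lambda-1/2\rvert\le1/2$ | $\asymp2^{j/2}$ | $\sqrt L$ |
| Any set containing $\mathbb T$ | $\le2^j$, with equality at $j=J$ | $L$ |

The fourth row describes leaky recurrences $A=(I+A')/2$ in which $A'$ has spectral radius at most one. The last row shows that confining the spectrum to the unit disc or the unit circle saves at most a constant factor. Confining it to the real line replaces $L$ by $\log(2L)$ inside the logarithm.

## 7 Concluding remarks and discussion

Parameter counting gives the sample-complexity of the CNNs in Theorem 2 exactly when the entropy of $(k_j/k)_j$ is bounded. It gives the sample-complexity of an RNN exactly when $\log(1+\nu_L(\Lambda)/r)\lesssim d$. Three questions remain open here.

**Computation:** The least-squares problem (2) is non-convex. We do not give a polynomial-time estimator that attains these rates.

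**Filters of size two:** A stage built only from such filters produces polynomials with real roots, so the construction of Section 5.1 is unavailable. Theorem 1 still applies, but we do not know the exact rate.

**Multiple channels:** A network with several channels is multilinear in its layers, so Lemma 4 gives an upper bound. A matching lower bound would seem to require a matrix-valued form of Lemma 10.

## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 3

Let $\mathbf X$ be the matrix with rows $X^i$. Put $\phi=\hat\theta-\theta$ and $u=\sqrt{\log(6/\delta)}$. By (2),
$$\|\mathbf X\phi\|^2\le2\langle\mathbf X^\top\xi,\phi\rangle+\sigma^2. \tag{11}$$

We use the matrix deviation inequality of Liaw et al. (2017). Let $Z$ have $n$ independent isotropic rows of sub-Gaussian norm at most $K$, and let $V$ be a bounded set of Gaussian width $w(V)$. Then, with probability at least $1-2e^{-u^2}$,
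$$\sup_{x\in V}\big|\|Zx\|-\sqrt n\|x\|\big|\le CK^2\Big(w(V)+u\sup_{x\in V}\|x\|\Big).$$
Take $Z=\mathbf X\Sigma^{-1/2}$ and $V=\Sigma^{1/2}U_\Theta$. Dudley's inequality gives $w(V)\lesssim\gamma$. If $n\ge C(\gamma^2+u^2)$, we obtain $\|\mathbf Xx\|^2\gtrsim n$ for all $x\in U_\Theta$.

By Bernstein's inequality, $\|\xi\|^2\lesssim\sigma^2(n+u^2)\lesssim\sigma^2n$ with probability at least $1-2e^{-u^2}$. Given $\xi$, the vector $\mathbf X^\top\xi$ is centered with sub-Gaussian norm $\lesssim\|\xi\|$. The set $U_\Theta$ is symmetric. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) therefore gives
$$\sup_{x\in U_\Theta}\langle\mathbf X^\top\xi,x\rangle\lesssim\|\xi\|(\gamma+u)$$
with probability at least $1-2e^{-u^2}$.

All three events hold with probability at least $1-\delta$. On their intersection, (11) gives $n\|\phi\|^2\lesssim\sigma\sqrt n(\gamma+u)\|\phi\|+\sigma^2$. Hence $\|\phi\|\lesssim\sigma(\gamma+u)/\sqrt n$. ∎

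### A.2 Proof of Lemma 7

With Gaussian noise, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=n\operatorname{err}(\theta,\theta')^2/(2\sigma^2)$.

Scale a nonzero $\theta\in\Theta$ so that $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)=\frac14\log(1/\delta)$. Every test between $\theta$ and $0$ has maximal error probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). This equals $\frac14\delta^{1/4}>\delta$, which proves the first claim. It also proves the second claim when $M<4$.

For $M\ge4$, multiply the $M$ vectors by $t>0$, where $C_0nt^2/(2\sigma^2)=\frac14\log M$. Each resulting law has divergence at most $\frac14\log M$ from $\mathbb P_0$. By Fano's inequality, every test among them has maximal error probability at least $1-\frac14-\log2/\log M\ge\frac14>\delta$. Their mutual distances in $\operatorname{err}$ are at least $\sqrt{c_0}\,\eta t$, which proves the second claim. ∎

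### A.3 Proof of Lemma 8

Keep stage $1$. After keeping stage $j$, keep the first $l>j$ with $\omega_l\ge9\omega_j$, and continue in this way.

For any stage $l$, let $j\le l$ be the last kept stage. Then $\omega_l<9\omega_j$ and $S_l\ge2^{l-j}S_j$. Hence
$$k_l\le2\kappa_l\le18\cdot2^{-(l-j)}\kappa_j.$$
Summing over $l$ gives $k\le36\kappa$.

The function $h(x)=x\log(e+k/x)$ is increasing. It satisfies $h(18x)\le18h(x)$ and $h(2^{-i}x)\le(1+i)2^{-i}h(x)$ for $i\ge0$. Therefore
$$\mathcal D^{\mathsf C}\le2\sum_lh(k_l)\lesssim\sum_{j\in\mathcal K}h(\kappa_j)\le\sum_{j\in\mathcal K}\kappa_j\log\frac{39\kappa}{\kappa_j}\le4\sum_{j\in\mathcal K}\kappa_j\log\frac{e\kappa}{\kappa_j}.\qquad∎$$

### A.4 Proof of Lemma 9

Let $V^0$ be the span in the statement. Of any two consecutive integers, at least one is not divisible by $b_j$. Hence $\dim V^0\ge\max\{1,\lfloor(\kappa_j+2)/4\rfloor\}\ge\kappa_j/5$.

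Let $q=8\kappa_j$. For $f\in V^0$, let $x(f)=(f(2\pi a/q))_{a<q}\in\mathbb R^q$. Since $q>2\kappa_j$, we have $\|x(f)\|_{\ell_2}=\sqrt q\,\|f\|_2$. Bernstein's inequality $\|f'\|_p\le\kappa_j\|f\|_p$, for $p=1$ and $p=\infty$, gives
$$\frac1q\|x(f)\|_{\ell_1}\le\|f\|_1+\frac{2\pi}q\|f'\|_1\le2\|f\|_1,\qquad \|f\|_\infty\le\frac{\|x(f)\|_{\ell_\infty}}{1-\pi/8}\le2\|x(f)\|_{\ell_\infty}.$$

By the theorem of Kashin (1977), $\mathbb R^q$ has a subspace $E$ of codimension at most $q/80$ on which $\sqrt q\,\|x\|_{\ell_2}\le C\|x\|_{\ell_1}$, with $C$ absolute. Let $V_j=\{f\in V^0:x(f)\in E\}$. Then $p_j\ge\kappa_j/5-\kappa_j/10$, and the first property holds.

By the theorem of Vaaler (1979), every central section of $[-1/2,1/2]^q$ has volume at least one. The set $x(K_j)$ contains $x(V_j)\cap[-1/4,1/4]^q$, so its volume is at least $2^{-p_j}$. The map $x$ multiplies lengths by $\sqrt q$. Hence $K_j$ has volume at least $(4q)^{-p_j/2}=(32\kappa_j)^{-p_j/2}$. ∎
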